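# Feasible directions with nonlinear approximants: one constraint per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oettli's method of feasible directions uses, in every step, approximants of all nearly active constraints, in general infinitely many. For convex programs he proves the error bound O(1/k), and a geometric rate under strong convexity. We give a feasible descent method which forms at most one approximant per step. We assume convexity, Lipschitz constraints, a strictly feasible start, convex lower approximants with quadratic error, exact line searches and known constants.

- For finitely many constraints, or if the whole family is treated as one constraint, the error is O(1/k²). It is geometric under quadratic growth.
- If the constraints have s derivatives in an index t∈[0,1]^d, each Lipschitz in x, the error is O((log k/k)^{(d+2s)/(2d+s)}). This beats 1/k when s>d.
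- With quadratic growth in addition, the error is O((log k/k)^{1+2s/d}).

No constant depends on the number of variables. For deterministic methods in unrestricted dimension we prove that the O(1/k²) bound is optimal, including its dependence on the number of constraints. The last bound is optimal up to the logarithm. For the middle bound a gap remains.

## Problem statement and assumptions

As in [1] we study

(P) min {F(x) | x∈C, f_t(x) ≤ 0 ∀t∈T}.

Write f = max_t f_t. Let S be the feasible set, Ŝ the solution set and F̂ the optimal value. Norms are Euclidean.

**(A1)** C⊂ℝⁿ is compact and convex, with diameter at most 1. T is a compact metric space. F is convex and continuous on C. The function f_t(x) is continuous on T×C, and is convex and L-Lipschitz in x, where L≥1.

**(A2)** For x∈S there are approximants Φ(x,·), φ_t(x,·), convex and continuous on C. With a constant M>0 they satisfy, for all ξ∈C,

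0 ≤ F(ξ) − Φ(x,ξ) ≤ M|ξ−x|², 0 ≤ f_t(ξ) − φ_t(x,ξ) ≤ M|ξ−x|².

**(A3)** A point x⁰∈C is given with f(x⁰) ≤ −1 and F(x⁰) − F̂ ≤ 1. For some μ∈[0,1],

F(x) − F̂ ≥ μ dist(x,Ŝ)² ∀x∈S.

The value μ=0 is allowed. No differentiability in x is assumed, and approximants are available only at feasible points.

These conditions relate to [1, Theorem 3] as follows. That theorem assumes convexity, a Slater point, a bounded level set and the upper estimates in (A2). Intersecting C with a ball and rescaling gives our normalizations. Let μ₁ be the constant called μ in [1, Lemma 3].

- If μ₁=0, the lower estimates in (A2) hold.
- If Lemmas 3 and 4b of [1] hold with the same μ₁>0, subtract μ₁|ξ−x|² from all approximants. Then (A2) holds, and Φ(x,ξ)+μ₂|ξ−x|² ≤ F(ξ) for some μ₂>0. By (A2) and convexity a solution x̂ minimizes Φ(x̂,·) on S. Hence (A3) holds with some μ>0.

We have added the Lipschitz condition, and we do not treat approximants which lose their convexity under this subtraction.

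The last assumption describes the dependence on t.

**(A4)** There is an integer q≥1 such that, for each h∈(0,1], T is divided into finitely many cells T₁,…,T_{m(h)} with

f_t(x) = p(t)·g_i(x) + r_t(x) (t∈T_i, x∈C).

Here p(t)∈ℝ^q, |p(t)|≤1, g_i: C→ℝ^q is L-Lipschitz, and r_t is h-Lipschitz.

The method uses the cells, the vectors p(t) and the constants M, L, μ. It does not use g_i or r_t, which need not be convex.

**Examples.** a) If T has m points, use one-point cells, q=1, p(t)=1 and r_t=0. The setting of [1] reduces to m=1 if we use the single constraint f with approximant max_t φ_t. A step then consults all constraints, as [1] permits.

b) If f_t−f_{t'} is Lipschitz with constant dist(t,t'), use q=1 and cells of diameter at most h.

c) Let T=[0,1]^d. Suppose f_t(x) is s times continuously differentiable in t, and all t-derivatives of order at most s are L₀-Lipschitz in x. Divide T into cubes of side 1/ν and expand f_t to degree s−1 at a corner of each cube. Let q be the number of Taylor monomials. Take for p(t) the vector of these monomials divided by √q, and for g_i the vector of coefficients multiplied by √q. Taylor's formula, applied to f_t(x)−f_t(x'), shows that the remainder has Lipschitz constant at most L₀(d/ν)^s. Thus (A4) holds with L=max{1,qL₀} and m(h)=O(h^{−d/s}).

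## Iterative scheme and convergence

Steps are grouped into rounds, and rounds into stages. In stage l=0,1,… let x be the iterate at which the stage starts, and put

Δ=(6/7)^l, R=min{1,√(Δ/μ)}, κ=MR²/Δ,

with R=1 if μ=0. Note that Δ≤R. Define

(1) Q(Δ) = inf_{0<h≤1} { m(h)(1+√κ) log(3/h) + (hR/Δ)² }.

Choose h so that the expression in braces is at most 2Q(Δ), and set

m=m(h), η=Δ/7, K=⌈75L√(qκ)⌉, θ=1/K,

ρ=R/√K, B=3L/h, w=ρ²/(mq log B).

The stage consists of 4K rounds and starts with

u = x+η(x⁰−x), b = F(x)+η, v = x.

During a round u, b, v are fixed, and we write

ξ(z) = (1−θ)u+θz, b' = (1−θ)b+θ(F(x)−3η).

A round starts with no stored approximants and collects them one at a time. We call them *cuts*. The *level* of a cut is −η if it approximates a constraint, and b' if it approximates F. The *slack* of a cut φ is the concave function

σ(z) = (level − φ(ξ(z)))/(θη).

Let Z be the set of z∈C at which all slacks are at least 1.

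Each cell T_i has a list of pairs (p_j,σ_j). It contains (p(t),σ) for every cut belonging to an index t∈T_i. It also contains q artificial pairs, namely the coordinate vectors of ℝ^q with constant slack B. A *basis* I consists of q pairs from the list whose vectors are linearly independent. On Z define

Λ_I(z) = log( B^q |det(p_j)_{j∈I}| / ∏_{j∈I} σ_j(z) ), V_i(z) = max_I Λ_I(z).

The V_i are convex and continuous. The artificial basis and Hadamard's inequality give 0 ≤ V_i ≤ q log B.

**One step.** If Z is empty, the stage ends. Otherwise let z be the solution, and ω the value, of

(2) min { W(z) = |z−v|² + w Σ_i V_i(z) | z∈Z }.

If ω ≥ 2ρ², put v:=z; the round ends and is called *idle*. If ω<2ρ², move from x⁰ towards ξ(z) as far as feasibility allows. That is, take the least a≥0 with

(3) y = (1−a)ξ(z)+ax⁰ ∈ S.

Then a<1, and f(y)=0 if a>0. There are three cases.

1. If f(y)>−η, choose one t with f_t(y)=f(y) and store the cut φ_t(y,·).
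2. If f(y)≤−η and F(y)>b', store the cut Φ(y,·).
3. Otherwise put u:=y, b:=b', v:=z. The round ends and is called *successful*.

In cases 2 and 3 we have y=ξ(z). Put x^{k+1}=y if the step produced a point y with F(y)<F(x^k), and x^{k+1}=x^k otherwise.

Problem (2) involves only finitely many approximants. As in [1], the line search uses the values of all constraints and is assumed exact.

Storing a cut shrinks Z and does not decrease W, so ω is nondecreasing within a round. Since W−|·−v|² is convex,

(4) W(z') ≥ ω+|z'−z|² ∀z'∈Z.

Several ingredients are borrowed. Locating cuts by a search from an interior point is due to Veinott [2]. Nesterov [3] combines a barrier with a proximal term. The functions V_i are modelled on Vaidya's volumetric barrier [4], and the exchange argument in Lemma 2 is the one used for barycentric spanners [5]. The contraction towards u comes from accelerated level methods [6], and u is held fixed during an inner loop in [7].

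Call z∈C *near* if |z−v|²<2ρ². The solution of (2) is near whenever ω<2ρ². Two near points satisfy |ξ(z)−ξ(z')| ≤ 3θρ. By the choice of K,

(5) 49ML²θ²ρ² = 343L²κθ³η ≤ θη/(16q).

**Lemma 1.** Let a cut φ for the function G (that is, F or some f_t) be stored in a step with solution z, and let σ be its slack.

a) σ(z)<0.

b) If σ(z°)≥1 for some near z°, then 0 ≤ G−φ ≤ θη/(16q) at ξ(z') for every near z'.

c) No second cut for G is stored in the same round.

*Proof.* a) If a=0, then φ(ξ(z))=G(y), which exceeds the level. If a>0, then 0=φ(y) ≤ (1−a)φ(ξ(z))−a. So φ(ξ(z))>0>−η.

b) Suppose first that a>0. Then G is a constraint and G(y)=0. The point y°=(1−a)ξ(z°)+ax⁰ lies within 3θρ of y. By (A1), (A2) and convexity of φ,

−3Lθρ ≤ G(y°) ≤ φ(y°)+9Mθ²ρ² ≤ −(1−a)η−a+9Mθ²ρ².

By (5) the last term is at most η. Since η≤1/7, we obtain a ≤ 4Lθρ. This bound is trivial for a=0. For near z' it follows that

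|ξ(z')−y| ≤ 3θρ+a ≤ 7Lθρ.

Now apply (A2) and (5).

c) Suppose a second cut is stored in a step with solution z'. Then z' is near and σ(z')≥1. By b), G(ξ(z')) is below the level. By a), applied to the second cut, it is above the level. q.e.d.

**Lemma 2.** Let a constraint cut be stored in a step with solution z and value ω. Suppose the next step has solution z⁺ and value ω⁺<2ρ². Then

ω⁺−ω ≥ min{w, η²/h²}/(256q²).

*Proof.* If |z⁺−z|>η/(16qh), the claim follows from (4). So assume |z⁺−z| ≤ η/(16qh). Let (p,σ) be the new pair and T_i its cell. We write W, V_i for the functions before the cut is stored, and V_i⁺ for V_i afterwards.

— Put γ=(g_i(ξ(z))−g_i(ξ(z⁺)))/(θη). Then |γ| ≤ L/(16qh). Lemma 1b, with z°=z⁺, applies to all cuts. Together with (A4) it gives, for every cut of this cell, including the new one,

(6) |σ_j(z⁺)−σ_j(z)−p_j·γ| ≤ 1/(16q)+h|z⁺−z|/η ≤ 1/(8q).

For the old pairs put π_j=σ_j(z⁺)/σ_j(z)−1. Then

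(7) |p_j·γ|/σ_j(z) ≤ |π_j|+1/(8q).

For a cut this follows from (6) and σ_j(z)≥1. For an artificial pair it follows from |γ|/B ≤ 1/(48q).

— The function U=W−wV_i is convex and the slacks are concave. Evaluating W at z+τ(z⁺−z), with 0≤τ≤1, therefore gives

ω ≤ (1−τ)U(z)+τU(z⁺)+w max_I { Λ_I(z) − Σ_{j∈I} log(1+τπ_j) }.

Equality holds at τ=0, so the right derivative there is nonnegative. Hence some basis I satisfies Λ_I(z)=V_i(z) and U(z⁺) ≥ U(z)+wΣ_{j∈I}π_j. For this basis,

(8) (ω⁺−ω)/w ≥ Σ_{j∈I} [π_j−log(1+π_j)] + [V_i⁺(z⁺)−Λ_I(z⁺)].

Every bracket is nonnegative. If |π_j| ≥ 1/(8q) for some j∈I, its bracket is at least 1/(256q²), and we are done.

— Otherwise write p=Σ_{j∈I} α_j p_j/σ_j(z), and let A=|α_{j₀}| be the largest of the |α_j|. By Lemma 1a, (6) and (7),

1 ≤ σ(z⁺) ≤ p·γ+1/8 ≤ A/4+1/8.

Thus σ(z⁺) ≤ 2A/7. Replace the pair j₀ in I by the new pair. This multiplies the absolute determinant by A/σ_{j₀}(z), so

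V_i⁺(z⁺)−Λ_I(z⁺) ≥ log( A(1+π_{j₀})/σ(z⁺) ) ≥ log(49/16) > 1.

By (8), ω⁺−ω ≥ w. q.e.d.

**Theorem 1.** Under (A1)–(A4) every stage is finite. All x^k are feasible, F(x^k) is nonincreasing, and after l stages F(x^k)−F̂ ≤ (6/7)^l. In particular every cluster point of {x^k} solves (P).

*Proof.* Rounds are finite by Lemmas 1c and 2. Feasibility and monotonicity hold by construction. Suppose inductively that a stage starts with F(x)−F̂ ≤ 7η. We must show that it ends with error at most 6η, so we may assume F(x)−F̂ ≥ 6η.

— Throughout the stage f(u)≤−η and F(u)≤b. This holds at the start by (A3), and case 3 preserves it.

— Let x̂ be the solution nearest to x, and put x*=x̂+2η(x⁰−x̂). By (A3),

f(x*) ≤ −2η, F(x*) ≤ F̂+2η ≤ F(x)−4η, |x*−x|² ≤ (R+2η)² ≤ 2Kρ².

By convexity f(ξ(x*)) ≤ −η−θη and F(ξ(x*)) ≤ b'−θη. Since the cuts are minorants, x*∈Z at every step. So all 4K rounds are carried out.

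— In the last step of a round, (4) and the bound on V_i give

ω+|x*−z|² ≤ W(x*) ≤ |x*−v|²+ρ².

Hence a successful round increases |x*−v|² by at most ρ², and an idle round decreases it by at least ρ². If K' rounds are successful, then 0 ≤ 2K+K'−(4K−K'). Thus K'≥K.

— The number b−F(x)+3η starts at 4η, and each success multiplies it by 1−θ. At the end it is at most 4η/e<2η. Therefore F(u) ≤ F(x)−η ≤ F̂+6η. The final u is one of the points y, so the current iterate is at least as good. q.e.d.

## Rate of convergence

Put δ^k=F(x^k)−F̂. For 0<ε<1 let N(ε) be the first k with δ^k≤ε.

**Lemma 3.** A stage has at most cQ(Δ) steps, where c depends only on q and L. If T has m points, it also has at most 4K(m+2) steps.

*Proof.* Every step of a round except the last stores a cut. Lemma 1c therefore gives the second claim, and shows that at most one cut belongs to F. Every cut, except possibly the last, is followed by a step with value below 2ρ². Since ω≥0, Lemma 2 bounds the length of a round by

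3+512q²ρ²(1/w+h²/η²) = 3+512mq³ log B+512·49 q²(hR/Δ)²/K.

Multiply by 4K, and use K ≤ 75L√q (1+√κ) and log B ≤ (1+log L) log(3/h). q.e.d.

**Theorem 2.** Assume (A1)–(A4). The following bounds hold with constants independent of n.

a) N(ε) ≤ c Σ Q((6/7)^l), where the sum is over l≥0 with (6/7)^l>ε, and c depends only on q and L.

b) In Example a), with c depending only on L,

N(ε) ≤ cm(√(M/ε)+log(2/ε)).

If μ>0, then also N(ε) ≤ cm(1+√(M/μ)) log(2/ε).

c) If m(h)=O(h^{−D}) with D>0, then

δ^k = O((log k/k)^{(D+2)/(2D+1)}).

If μ>0, then also δ^k = O((log k/k)^{1+2/D}).

*Proof.* Part a) combines Theorem 1 and Lemma 3. For b), sum 4K(m+2) over the stages, using κ≤M/Δ and κ≤M/μ respectively.

For c), insert h=Δ^{3/(2D+4)} in (1) and use R≤1. This gives

Q(Δ)=O(Δ^{−(2D+1)/(D+2)} log(2/Δ)).

If μ>0, insert h=Δ^{1/(D+2)} and use R²≤Δ/μ. This gives

Q(Δ)=O(Δ^{−D/(D+2)} log(2/Δ)).

Sum the geometric series in a) and solve for ε. q.e.d.

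With m=1, part b) replaces the order 1/k of [1, Theorem 3] by 1/k² and retains a geometric rate for μ>0. Our estimates are cumulative, whereas those of [1] hold step by step and need no knowledge of the constants. Acceleration itself is known. For finitely many smooth constraints see Nesterov [8, §2.3] and Zhang and Lan [9]. For piecewise smooth problems with m pieces, Lin and Zhang [7] obtain the order m√(M/μ) log(1/ε). These methods may evaluate at infeasible points.

The main contribution is a) and c), where T is infinite and a step still uses only one constraint. In Example c) we have D=d/s, so the rate is better than 1/k as soon as s>d. On an interval with two derivatives it is (log k/k)^{5/4}, and (log k/k)^5 under quadratic growth.

The earlier dimension-free bounds known to us for one constraint per step are those of nonsmooth optimization. They are ε^{−2} steps [8], and ε^{−1} steps for a strongly convex objective. Oustry and Cerulli [10] prove the latter for the exchange method with constraints linear in x. Our exponents (2D+1)/(D+2) and D/(D+2) are smaller for every D. The balance between m(h) and h² in (1) has an antecedent in Makovoz's approximation theorem [11].

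## Limits to the rate of convergence

We now admit every deterministic method of the following kind. It knows C, F, x⁰, T and the constants. In each step it names two distinct points of C and learns the values of all f_t on the line through them, within C. It then names a point y∈C of this line, feasible or not, and an index t, and receives the whole function φ_t(y,·). After the last step it names its result. The scheme above is such a method.

The next proof uses a resisting oracle in the sense of Nemirovski and Yudin [12]. Woodworth and Srebro [13] obtain a factor m for deterministic methods on finite sums, but there the values of the other components are not disclosed. Here we use the nonlinearity of the approximants to hide information although all values are disclosed.

**Lemma 4.** Let m,N≥1, 0<h≤1 and 0<ε≤1/16. Put H=m+N+1, and compute R and κ with Δ=ε. Suppose

(9) 192εH ≤ √m hR, 128H² min{m,N} ≤ m³κ.

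Let χ₁,…,χ_m: T→[0,1] be continuous. Suppose each attains the value 1, and at most one is nonzero at any t. Then for every method there is a problem with

f_t(x)=Σ_i χ_i(t)G_i(x)−4x₀,

where x₀ is the first coordinate and the G_i are convex and h-Lipschitz, such that (A1)–(A3) hold with L=5 and the result after N steps is infeasible or has error greater than ε.

*Proof.* Put ζ=1/(4H). Write z₊ and z₋ for the positive and negative parts of a vector z.

— If J is large, then for any 2N+1 vectors of ℝ^J there is a unit vector e, orthogonal to them, with |e₋|≤ζ. To see this, let λ̄=(1/J,…,1/J). Consider the polytope of probability vectors λ for which λ−λ̄ is orthogonal to the given vectors. A vertex λ has at most 2N+2 nonzero entries. Hence

|λ−λ̄|² = |λ|²−1/J ≥ 1/(2N+2)−1/J, |(λ−λ̄)₋|² ≤ 1/J,

and we normalize λ−λ̄. Fix such a J. The convex function ψ(z)=|z₊|+ζ|z| satisfies, for every such e,

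(10) e·z ≤ ψ(z) ∀z, ψ(−e) ≤ 2ζ.

— Let x consist of x₀∈ℝ and blocks x_{ji}∈ℝ^J, for 1≤j≤H and 1≤i≤m. Let C be the ball of radius 1/2 about 0. Put x⁰=(1/2,0), F(x)=x₀+μ|x|² and Φ(x,·)=F.

Each block will carry a unit vector e_{ji} as above, which we regard as a vector of ℝⁿ. When it is fixed, it is chosen orthogonal to all points named so far.

Number the steps k=m+1,…,H−1. If the index t is named in step k, take i with χ_i(t)>0, or i=1 if there is none. Then fix all e_{ji} with j≤k which are still free. Fix the remaining vectors after the result has been named.

For m<k≤H let E_k be the set of pairs (j,i) fixed in the steps preceding k, and put

b_k = (1/m) Σ_{(j,i)∈E_k} e_{ji}.

With β=R/(2√(mH)) and α=32ε/(βm), define

G_{ki}(x) = 16ε + α[ Σ_{j≤k} e_{ji}·x + Σ_{j>k} ψ(x_{ji}) − b_k·x ] − α²|b_k|²/(4M),

G_i = max_{m<k≤H} G_{ki}.

These functions are convex. Their Lipschitz constant is at most

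3α√H = 192εH/(√m R) ≤ h.

Also f(x⁰) ≤ 16ε−2 ≤ −1 and F(x⁰)−min_C F=1. The growth condition holds because F−μ|·|² is affine.

— We check that the answers can be given as the method proceeds. Let y lie on the line of step k, and let l>k. The vector b=b_l−b_k is orthogonal to b_k and to y. By (10), for every i and x,

(11) G_{li}(x)−G_{ki}(x) ≤ −αb·(x−y)−α²|b|²/(4M) ≤ M|x−y|².

Taking x=y shows that G_i=max_{l≤k}G_{li} on the line. The vectors not yet fixed are orthogonal to all its points. So the values of all f_t on the line are already determined.

As approximant in step k we return

χ_i(t) max_{l≤k} G_{li}(x) − 4x₀.

It involves only vectors fixed by the end of this step, and it satisfies (A2) by (11). We may assume that no pair (t,y) is named twice, since a repetition could be replaced by a new point of the line. For pairs never named we put φ_t(y,·)=f_t.

— The point x*=−βΣe_{ji} has norm R/2. We show that it is feasible. For given k, let k_i be the last step before k which concerned i, or 0 if there is none. Then |E_k|=Σ_i k_i. The nonzero k_i are distinct and less than k, and k>m. Hence the mean of the numbers k−k_i is at least (m+1)/2. By (10),

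G_{ki}(x*) ≤ 16ε+αβ(−k+2ζH+|E_k|/m) ≤ 16ε−αβm/2 = 0.

So x*∈S, and F̂ ≤ μR²/4 ≤ ε/4.

— The result x of the method is orthogonal to all e_{ji} with (j,i)∉E_H. Therefore

(1/m)Σ_i G_{Hi}(x) = 16ε−α²|b_H|²/(4M).

Now |b_H|² ≤ H min{m,N}/m² and α²=4096ε²H/(mR²). By (9) this mean is at least 8ε, so G_i(x)≥8ε for some i. If x is feasible, then x₀≥2ε, and F(x)−F̂>ε. q.e.d.

For a class of problems, let N*(ε) be the least number of steps in which some method finds a feasible point with error at most ε for every problem of the class, in every dimension.

**Theorem 3.** Fix M>0 and μ∈[0,1], and consider the problems satisfying (A1)–(A3) with L=5. The following hold for all sufficiently small ε.

a) If T has m points and μ=0, then N*(ε) ≥ m√(M/ε)/12.

b) Consider the class of Example c) with L₀=5, and put D=d/s. There is c>0, independent of ε, such that

N*(ε) ≥ c ε^{−D/(D+2)} if μ>0,

N*(ε) ≥ c max{ε^{−2D/(D+2)}, ε^{−1/2−D/(D+2)}} if μ=0.

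*Proof.* a) Let the χ_i be the indicator functions of the points. Take h=1 and N=⌊m√κ/12⌋. For large κ=M/ε,

(12) H ≤ m(2+√κ/12) ≤ m√(κ/128).

This gives the second condition in (9). The first holds for small ε because εH→0.

b) Divide T into m=ν^d equal cubes, and place in each a scaled copy χ_i of a fixed smooth bump function. Their derivatives of order at most s are O(ν^s). So the problems of Lemma 4 belong to the class if h=c₁m^{−1/D}, with c₁>0 small.

First take N=⌊m·min{1,κ/1152}⌋. Then H≤3m, and the second condition in (9) holds. The first holds if m^{1/2+1/D} ≤ c₁R/(576ε). Since κ≥M, both m and N can be taken of order (R/ε)^{2D/(D+2)}. This gives the bound for μ>0 and the first bound for μ=0.

For μ=0 we may instead take N=⌊m√κ/12⌋. By (12) the second condition holds, and the first holds if m^{1/2+1/D} ≤ c₂ε^{−1/2} with c₂>0 small. Thus m can be taken of order ε^{−D/(D+2)}, which gives the last bound. q.e.d.

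For finite T and μ=0, Theorem 2b therefore has the exact order m√(M/ε) as ε→0. Under quadratic growth, Theorem 2c is optimal for Example c) up to its logarithm. In particular, on that class no deterministic method with one constraint per step converges geometrically with constants independent of n.

For Example c) with μ=0 we have not determined the optimal exponent of 1/ε. It lies between max{2D/(D+2), 1/2+D/(D+2)} and (2D+1)/(D+2).
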